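# Matching Bounds on the Speed Certified by Lyapunov Functions of Degree $d$ for a Lightly Damped Mass-Spring System with Friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mass pulled through a spring against Stribeck friction converges to steady sliding from every initial state once the pulling speed is high enough. Barreau, Tarbouriech and Gouaisbaut certify this with two quadratic Lyapunov functions, but only at speeds well above those suggested by simulation. We determine how much of this gap functions of degree $d$ can close when the viscous coefficient $k_v$ is small, the other parameters are fixed, and the speed exceeds the Stribeck velocity. The true critical speed has order $k_v^{-2/3}$. The best speed certifiable in degree $d$ has order $k_v^{-2/3}+1/(dk_v)$, uniformly in $d$. A degree of order $k_v^{-1/3}$ is therefore necessary and sufficient to come within a constant factor of the truth. The lower bound allows the exact friction law, off-centre sets, and additional non-polynomial terms in the velocity. The upper bound is attained by explicit polynomials. For $d=2$ we also find the sharp asymptotic constant.

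## 1. Introduction

Friction that weakens with velocity can sustain stick-slip oscillations in a mechanism driven at constant speed [2]. Since these oscillations disappear at high speed, one would like a guaranteed threshold above which steady sliding is globally asymptotically stable (GAS).

For a single mass, Elmer [3] computed the stick-slip threshold when friction jumps from a static value to an affine kinetic law. Thomsen and Fidlin [4] treated a smooth characteristic by averaging. Makarenkov [5] proved a first-order test for stick-slip when the damping and the nonlinearity are small. Barreau, Tarbouriech and Gouaisbaut [1] gave a Lyapunov test for GAS: one quadratic function yields a global attractor, a second yields a basin of attraction, and the first set must lie in the second. On their example the test requires $9.59\ \mathrm{m\,s^{-1}}$, while their simulations suggest about $1.45\ \mathrm{m\,s^{-1}}$. As remedies they suggest non-symmetric attractors, a finer description of the friction law, and non-smooth terms built from the friction force. Polynomials of higher degree, used for frictional systems in [6], are another natural remedy.

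Bounded degree is known to be insufficient for certain families of switched linear systems [7, 8] and polynomial vector fields [9]. A general upper bound on the degree is given in [10], and worst-case orders over classes of polynomial vector fields in [11]. Liu and Fitzsimmons [12] use nonnegative trigonometric polynomials to exclude polynomial Lyapunov functions for a specially constructed planar field. These works do not say what a given degree achieves on the friction model, and we know of no earlier bound of that kind.

We answer this question for small viscous damping $k_v$, with the other parameters fixed and for speeds above the Stribeck velocity. Let $\Delta$ be the difference between the static and Coulomb forces. As $k_v\to0$, the thresholds are as follows.

| Lyapunov functions allowed | Best threshold |
|---|---|
| Quadratic forms centred at the equilibrium, as in [1] | $(1+o(1))\,\Delta/k_v$ |
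| Degree $2$ | $(2/3+o(1))\,\Delta/k_v$ |
| Degree $d\ge2$, uniformly in $d$ | order $k_v^{-2/3}+1/(dk_v)$ |
| True threshold for GAS | order $k_v^{-2/3}$ |

The exponent $2/3$ in the last line is the one that averaging predicts. The main contribution is the third line, which rests on two intermediate results. The first is a lower bound. It uses the quadrature behind Fejér's inequality [13]: a polynomial of degree $d$ has the same mean on a circle as on the vertices of an inscribed regular $(d+1)$-gon. The second is an explicit global Lyapunov function, built from Christoffel–Darboux kernels that peak along the line of zero velocity.

Section 2 states the model and the problems. Section 3 proves the lower bound and Section 4 gives the constructions. Section 5 combines them into the main theorem. Section 6 returns to the example of [1], and Section 7 lists open questions.

**Notation.** In the plane, $x=r\cos\theta$, $y=r\sin\theta$ and $\rho=r^2$. A variable in subscript denotes a partial derivative, and $\overline f$ is the mean of $f$ over $\theta$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over $\theta\in[-\pi,\pi]$. $T_j$ is the Chebyshev polynomial, $T_j(\cos\theta)=\cos j\theta$. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the mass, the stiffness and the dry friction law, and never on $k_v$, $v_{ref}$ or $d$. "Small" means smaller than such a constant.

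## 2. Model description and problem formulation

### 2.1. Physical setup

A mass $m$ with velocity $v$ is attached to a spring of stiffness $k$, whose other end moves at speed $v_{ref}$. Following [1],
$$
m\dot v\in-F_{nl}(v)-k_vv-kz,\qquad \dot z=v-v_{ref},\tag{1}
$$
$$
F_{nl}(v)=\big(F_C+\Delta\,\chi(|v|/v_s)\big)\operatorname{Sign}(v),
$$
where all parameters are positive and $\operatorname{Sign}(0)=[-1,1]$. We write $F(v)=F_{nl}(v)+k_vv$.

**Assumption 1.** The profile $\chi\in C^1([0,\infty))$ satisfies $\chi(0)=1$, $\chi(\infty)=0$, $\chi'<0$ on $(0,\infty)$, and $\chi'(s)=O(s^{-3})$ as $s\to\infty$.

**Assumption 2.** The reference speed satisfies $v_{ref}\ge v_s$.

Assumption 1 covers the profile $e^{-s^2}$ of [1], as well as $e^{-s}$ and $1/(1+s^2)$. Assumption 2 sets aside the very low speeds at which the equilibrium can be stable again.

The only equilibrium is $(v_{ref},z_\infty)$, with $z_\infty=-F(v_{ref})/k$. Solutions exist for all positive and negative times [14]. The function $F_{nl}$ is the sum of a Lipschitz map and a nondecreasing one. Hence solutions are unique in forward time and depend continuously on the initial state. In particular, if the equilibrium is GAS, convergence is uniform on compact sets.

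### 2.2. Problem Statement

Let $\mathcal V_d$ be the class of continuous functions on $\mathbb R^2$ whose restriction to the half-plane $v\ge0$ has the form
$$
P(v,z)+\Psi(v),\qquad P\text{ a polynomial of degree at most }d,\quad \Psi\in C^1([0,\infty)).
$$
Nothing beyond continuity is required for $v<0$. The class contains piecewise polynomials with a break at $v=0$. It also allows added terms such as $|v|$, the friction power $vF_{nl}(v)$, and the Lur'e–Postnikov integral $\int_0^vF_{nl}$.

**Definition 1.** A *certificate of degree $d$* is a pair $V_g,V_l\in\mathcal V_d$ with the following properties, where $\mathcal A=\{V_g<1\}$ and $\mathcal D=\{V_l\le1\}$.

1. $V_g$ is radially unbounded and decreases strictly along every solution arc lying outside $\mathcal A$.
2. $V_l$ is positive definite about the equilibrium, and $\mathcal D$ is compact and forward invariant. Moreover, $V_l$ decreases strictly along every solution arc in $\mathcal D$ that avoids the equilibrium.
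3. $\mathcal A\subseteq\mathcal D$.

The certificate is *centred* if $V_g$ and $V_l$ are positive definite quadratic forms in $(v-v_{ref},z-z_\infty)$.

By the invariance principle, a certificate implies GAS. A single strict global Lyapunov function corresponds to $V_g=V_l$. The matrix inequalities of [1] produce centred certificates. Definition 1 uses the exact friction law, so a lower bound for it applies to every method of computing such functions.

Let $v^\star$ be the infimum of the $u\ge v_s$ such that the equilibrium is GAS for all $v_{ref}\ge u$. Define $v_d^\star$ and $v_{cen}^\star$ in the same way, with GAS replaced by the existence of a certificate of degree $d$ or of a centred certificate.

**Problem 1.** Bound $v^\star$ and $v_d^\star$ from below.

**Problem 2.** Construct certificates of degree $d$ at speeds as low as possible.

**Problem 3.** Determine the order of $v_d^\star$ for small $k_v$, uniformly in $d$.

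### 2.3. Normalized dynamics

Set
$$
x=1-\frac v{v_{ref}},\quad y=\sqrt{\frac km}\,\frac{z_\infty-z}{v_{ref}},\quad \zeta=\frac{k_v}{\sqrt{km}},\quad \sigma=\frac{v_s}{v_{ref}},\quad a=\frac{\Delta}{\sqrt{km}\,v_{ref}}.
$$
The ratio $a/\sigma$ is a fixed constant, and $a/\zeta=\Delta/(k_vv_{ref})$. With time measured in units of $\sqrt{m/k}$, system (1) becomes
$$
\dot x=-y+g,\qquad \dot y=x,\qquad g\in-\zeta x+\phi(x),\tag{2}
$$
where $\phi(x)=(F_{nl}(v)-F_{nl}(v_{ref}))/(\sqrt{km}\,v_{ref})$. The mass is at rest on the line $x=1$. For $x<1$, $\phi$ equals the increasing function
$$
\phi_0(x)=a\big(\chi((1-x)/\sigma)-\chi(1/\sigma)\big),
$$
and $\phi(1)$ is an interval with upper end $\phi_0(1)$. Inequalities involving $\phi$ or $g$ are meant for all their values. A smooth function $W$ satisfies $\dot W=W_\theta+gW_x$.

**Lemma 1.** Under Assumptions 1 and 2, the following hold.

(a) If $0\le x_0<1$ and $x\le x_0$, then $|\phi(x)|\le C\sigma^3|x|/(1-x_0)^3$.

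(b) If $x\le1$, then $\phi(x)\le a$ and $\phi(x)\le C\sigma/(1+(1-x)/\sigma)$. If $x>1$, then $\phi(x)<0$.

(c) For all $x$, $|\phi(x)|\le C\sigma\min\{1,|x|\}$.

(d) If $\sigma\le\ell\le1/2$, $|r-1|\le\ell$ and $|\theta|\le\pi$, then $|\phi(x)|\le C\sigma\min\{1,\ell/\theta^2\}$.

(e) If $\zeta$ and $\sigma$ are small, then $1/2\le\dot\theta\le3/2$ away from the origin. While a solution stays in the annulus of (d), its radius varies by at most $C(\zeta+\sigma\sqrt\ell)$ during one turn.

**Proof.** Assumption 1 gives $|\chi'(s)|\le Cs^{-3}$ and $\chi(s)\le C/(1+s)$. Together with $\phi_0(0)=0$, these give (a) and (b). Item (c) follows from the boundedness of $F_{nl}$ and from (a) with $x_0=1/2$.

For $|\theta|\le\pi\sqrt\ell$, item (d) follows from (c). Otherwise $1-x\ge2\theta^2/\pi^2-\ell\ge\theta^2/\pi^2$, so $|\phi|\le C\sigma^2(\theta^{-2}+1)\le C\sigma\ell/\theta^2$.

Finally, $\dot\theta=1-g\sin\theta/r$, $\dot r=g\cos\theta$ and $|g|\le(\zeta+C\sigma)r$. This gives the bounds on $\dot\theta$ and $|dr/d\theta|\le2|g|$. Integrating (d) over $\theta$ gives (e). $\square$

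## 3. Lower Bound Characterization

This section solves Problem 1.

### 3.1. A necessary condition for global stability

The first estimate is the usual energy balance over one turn [4, 5].

**Proposition 1.** There is a constant $C_0$ such that, for small $\zeta$ and under Assumptions 1 and 2, GAS implies $\sigma\le C_0\zeta^{2/3}$.

**Proof.** The linearization of (2) at the origin has trace $-\zeta+(a/\sigma)|\chi'(1/\sigma)|$. For any fixed $\sigma_0>0$, this trace is positive on $\sigma_0\le\sigma\le1$ once $\zeta$ is small. We may therefore assume that $\sigma$ is small.

Suppose $\sigma>C_0\zeta^{2/3}$ with $C_0\ge1$, and start a solution at $r=1-\sigma$, $\theta=-\pi$. By Lemma 1(e) with $\ell=2\sigma$, its radius changes by at most $C\sigma^{3/2}<\sigma/2$ during the first turn. Thus $1-2\sigma\le r<1$ and $\phi_0(x)\cos\theta\ge0$ throughout that turn. For $|\theta|\le\sqrt\sigma$ we have $1-x\le3\sigma$, and hence $\phi_0(x)\cos\theta\ge c\sigma$. Therefore
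$$
r(\pi)-r(-\pi)=\int_{-\pi}^{\pi}\frac{(\phi_0(x)-\zeta x)\cos\theta}{\dot\theta}\,d\theta\ge c\sigma^{3/2}-4\pi\zeta,
$$
which is positive if $C_0$ is large. By forward uniqueness, the graphs of $r(\theta)$ and $r(\theta+2\pi)$ cannot cross. So $r(\theta+2\pi)\ge r(\theta)$ for all $\theta\ge-\pi$, and the solution does not tend to the origin. $\square$

### 3.2. A necessary condition for a certificate of degree $d$

Throughout this subsection, $d\ge2$, a certificate of degree $d$ is given, and
$$
h=\zeta^{1/3},\qquad\kappa=dh.
$$
If $\kappa$ is small, then so is $\zeta$, and Proposition 1 gives $\sigma\le C_0h^2$. We apply Lemma 1(d)–(e) with $\ell=\max\{C_0,3\}h^2$. The first step reduces the two functions to one.

**Lemma 2.** If $\kappa$ is small, there are $W\in\{V_g,V_l\}$ and an interval $J\subset[1+h^2,1+6h^2]$ of length $2h^2$ such that $W$ decreases strictly along solution arcs in the annulus $\{\rho\in J\}$.

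**Proof.** If the annulus $1+h^2\le\rho\le1+3h^2$ lies in $\mathcal D$, take $W=V_l$. If the annulus $1+4h^2\le\rho\le1+6h^2$ misses $\mathcal D$, take $W=V_g$. Otherwise, the first annulus contains a point $p_1\notin\mathcal D$ and the second contains a point $p_2\in\mathcal D$.

The forward solution from $p_2$ stays in $\mathcal D$ and tends to the origin. A backward solution from $p_1$ stays outside $\mathcal D$. It is unbounded, since uniform convergence on compact sets would otherwise give $p_1=0$. Both solutions therefore cross the gap $1+3h^2\le\rho\le1+4h^2$, whose radial width is at least $ch^2$.

Inside the gap, the radius changes by at most $C_1h^3$ per turn, for a constant $C_1$. Hence every segment of length $2C_1h^3$ of the positive $y$-axis within the gap meets both solutions. Each such segment contains a zero of $y\mapsto V_l(0,y)-1$. This is a nonzero polynomial of degree at most $d$, and there are at least $c/h$ disjoint segments. Thus $\kappa\ge c$, a contradiction. $\square$

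Nothing is assumed about the size of $\nabla W$, which may vanish or vary rapidly with the radius. The next lemma selects a circle on which radial derivatives can be controlled. Its weight is a standard device in weighted approximation [15].

**Lemma 3.** Let $M(t)=\max_{p\in\mathcal P}|p(t)|$, where $\mathcal P$ is a compact set of real polynomials of degree at most $d$, and suppose $M\not\equiv0$. There is $t_0\in(-1,1)$ with $M(t_0)>0$ such that
$$
|q'(t_0)|\le18\,d\,M(t_0)
$$
for every real polynomial $q$ of degree at most $d$ with $|q|\le M$ on $[-1,1]$.

**Proof.** We use two classical inequalities [16]. Chebyshev's inequality gives $\max_{[-1,1]}|p|\le4^d\max_{[-1/2,1/2]}|p|$ when $\deg p\le d$. Bernstein's inequality gives $\sqrt{1-t^2}\,|p'(t)|\le\deg p\cdot\max_{[-1,1]}|p|$.

Let $w(t)=(1-t^2)^d$, let $t_0$ maximize $Mw$ on $[-1,1]$, and put $\mu=\max_{[-1/2,1/2]}M>0$. Then
$$
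(3/4)^d\mu\le M(t_0)w(t_0)\le4^d\mu\,w(t_0),
$$
so $1-t_0^2\ge3/16$. The polynomial $qw$ has degree at most $3d$ and is bounded by $M(t_0)w(t_0)$. Applying Bernstein's inequality to it gives
$$
|q'(t_0)|\le\Big(\frac{3d}{\sqrt{1-t_0^2}}+\frac{2d}{1-t_0^2}\Big)M(t_0)\le18\,d\,M(t_0).\qquad\square
$$

On the selected circle, $W$ behaves like a multiple of the energy plus a trigonometric polynomial. Write $g_0(x)=-\zeta x+\phi_0(x)$.

**Lemma 4.** If $\kappa$ is small, there are $\rho_0\in J$, a sign $s\in\{-1,1\}$, and a trigonometric polynomial $f$ of degree at most $d$ with $\overline f=0$, such that
$$
f(\theta)+s\,xg_0(x)\le C\kappa|g_0(x)|\qquad\text{whenever }x=\sqrt{\rho_0}\cos\theta\in[-1,1].\tag{3}
$$

**Proof.** We work in the region $\Omega=\{|x|\le1,\ \rho\in J\}$. Put $Y(x)=\sqrt{1+h^2-x^2}$. On $\Omega$,
$$
h\le Y\le|y|\le\sqrt6\,Y,\qquad|g_0|\le Ch^2\le h/2.
$$

*First step: splitting by parity.* Separate $W$ into its even and odd parts in $y$:
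$$
W=E(x,\rho)+B(x,y),\qquad B=y\,b(x,\rho).
$$
Here $B$ is a polynomial of degree at most $d$, and $b$ is a polynomial. The function $E$ contains $\Psi$ and is a polynomial in $\rho$ for each $x$. Derivatives of $E$ and $b$ are taken in the variables $(x,\rho)$. Put
$$
\Lambda=b_x+2xb_\rho,\qquad U=g_0\Lambda-E_x.
$$
Then $B_x=y\Lambda$ and
$$
B_\theta=xb-y^2b_x.\tag{4}
$$
Since $\dot\rho=2xg_0$ for $x<1$, we obtain
$$
\dot W=B_\theta+2xg_0E_\rho+g_0^2\Lambda+(y-g_0)U.
$$
This expression is nonpositive in the interior of $\Omega$, and on all of $\Omega$ by continuity. Apart from the factor $y-g_0$, it depends only on $(x,\rho)$. Choosing $y$ with the sign of $U$ gives
$$
B_\theta+2xg_0E_\rho+g_0^2\Lambda+\tfrac12|yU|\le0.\tag{5}
$$
Define $M(\rho)=\max_{|x|\le1}\max\{|E_\rho|,\,Y|\Lambda|\}$. Then (5) implies
$$
B_\theta+\tfrac12|yU|\le3|g_0|M(\rho).\tag{6}
$$

*Second step: angular estimates.* Fix $\rho\in J$ and let $\Theta=\{\theta\in[-\pi,\pi]:|x|\le1\}$. The complement of $\Theta$ has measure at most $Ch$, and $\int_\Theta|g_0|\,d\theta\le Ch^3$ by Lemma 1(d). The trigonometric polynomial $B_\theta$ has zero mean and degree at most $d$. Bounding its Fourier coefficients gives $\|B_\theta\|_\infty\le d\|B_\theta\|_1$. By (6),
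$$
\|B_\theta\|_1=2\int_{-\pi}^{\pi}\max\{B_\theta,0\}\,d\theta\le Ch^3M+C\kappa\|B_\theta\|_1.
$$
For small $\kappa$ the last term can be absorbed. Since $B$ vanishes at $\theta=0$,
$$
\|B\|_\infty\le\|B_\theta\|_1\le Ch^3M,\qquad\|B_\theta\|_\infty\le Cdh^3M.\tag{7}
$$
Now (6) also gives $\int_\Theta|yU|\,d\theta\le Ch^3M$. Along the circle $|dx|=|y|\,d\theta$, so
$$
\int_{-1}^1|E_x|\,dx\le\int_\Theta\big(|yU|+|g_0|\,|y\Lambda|\big)\,d\theta\le Ch^3M.
$$
Consequently, throughout $\Omega$,
$$
|E(x,\rho)-E(0,\rho)|\le Ch^3M(\rho),\qquad Y(x)|b(x,\rho)|\le Ch^3M(\rho).\tag{8}
$$
If $M$ vanished on $J$, then $W$ would be constant on $\Omega$, contrary to its strict decrease. So $M\not\equiv0$.

*Third step: radial estimates.* For fixed $x$, the functions $E_\rho$, $Y\Lambda$, $E(x,\cdot)-E(0,\cdot)$ and $Yb$ are polynomials in $\rho$ of degree at most $d$. Apply Lemma 3 on $J$, whose half-length is $h^2$. It gives a single $\rho_0$, with $M_0=M(\rho_0)>0$, at which (8) yields
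$$
|E_\rho(x,\rho_0)-E_\rho(0,\rho_0)|\le C\kappa M_0,\qquad Y|b_\rho(x,\rho_0)|\le C\kappa M_0
$$
for all $|x|\le1$. At $\rho=\rho_0$, relations (4), (7) and (8) also give
$$
Y|b_x|\le\frac{|b|+|B_\theta|}{h}\le C(h+dh^2)M_0\le C\kappa M_0.
$$
Hence $Y|\Lambda|\le C\kappa M_0<M_0$, and the maximum defining $M_0$ is attained by $|E_\rho|$. There is thus a sign $s$ with $|E_\rho(x,\rho_0)-sM_0|\le C\kappa M_0$ for all $|x|\le1$. Dividing (5) by $2M_0$ and using $g_0^2|\Lambda|\le|g_0|Y|\Lambda|$ gives (3), with $f=B_\theta/(2M_0)$. $\square$

**Theorem 1.** Under Assumptions 1 and 2, let $\zeta$ be small and $d\ge2$. If a certificate of degree $d$ exists, then
$$
v_{ref}\ge\big(1-Cd\,\zeta^{1/3}\big)\frac{2\Delta}{(d+1)k_v}.\tag{9}
$$

**Proof.** For a large enough $C$ the claim is trivial unless $\kappa$ is small, so we may use Lemma 4. Put $N=d+1\ge3$. Given $\theta_0$, let $\theta_j=\theta_0+2\pi j/N$ and $x_j=\sqrt{\rho_0}\cos\theta_j$ for $0\le j<N$. Then
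$$
\sum_jf(\theta_j)=0,\qquad\sum_jx_j^2=\frac{N\rho_0}2.
$$
If all $|x_j|\le1$, summing (3) gives
$$
s\Big(\sum_jx_j\phi_0(x_j)-\frac{N\zeta\rho_0}2\Big)\le C\kappa\Big(N\zeta+\sum_j|\phi_0(x_j)|\Big).\tag{10}
$$
Let $\theta_w=\arccos\rho_0^{-1/2}$, so that $\theta_w\le\sqrt6\,h<\pi/(2N)$. The condition $|x_j|\le1$ means that $\theta_j$ is at distance at least $\theta_w$ from $\pi\mathbb Z$. Call a vertex *far* if $\theta_j$ is at distance at least $\pi/(2N)$ from $2\pi\mathbb Z$. By Lemma 1(d),
$$
\sum_{\text{far }j}|\phi_0(x_j)|\le Ch^4N^2\le C\kappa N\zeta.\tag{11}
$$

*First polygon: $\theta_0=\pi/(2N)$.* All angles are odd multiples of $\pi/(2N)$. Thus every vertex is far and satisfies $|x_j|\le1$. Relations (10) and (11) give $-s\rho_0/2\le C\kappa$, so $s=1$.

*Second polygon: $\theta_0=\theta_w$.* Every angle is at distance $\theta_w$ from $(\pi/N)\mathbb Z$, so again all $|x_j|\le1$. Now $x_0=1$, and the other vertices are far. Relations (10) and (11) give
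$$
(1-C\kappa)\phi_0(1)\le(1+C\kappa)\frac{N\zeta}2.
$$
Since $\phi_0(1)\ge a(1-C\sigma)\ge a(1-C\kappa)$ and $a/\zeta=\Delta/(k_vv_{ref})$, this is (9). $\square$

**Remark 1.** A solution near the unit circle spends a fraction of order $\sqrt\sigma$ of each turn at velocities where the Stribeck effect is significant. The second polygon places a fraction $1/(d+1)$ of its vertices there. A certificate of degree $d$ must compensate for this larger energy input.

## 4. Construction of Lyapunov Functions

This section solves Problem 2.

### 4.1. Quadratic functions

Centred certificates obey a restriction that needs neither small damping nor Assumption 2.

**Proposition 2.** Under Assumption 1, for any $k_v>0$ and $v_{ref}>0$, the existence of a centred certificate implies
$$
(v-v_{ref})\big(F(v)-F(v_{ref})\big)\ge0\qquad\text{for all }v>0.\tag{12}
$$

**Proof.** Fix $x<1$ with $x\ne0$. If the vertical line through $(x,0)$ meets $\mathcal D$, take $V=V_l$. Otherwise take $V=V_g$. In both cases, $\dot V\le0$ at the point of the line where $V$ is smallest.

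Up to a positive factor, $V=\alpha x^2+2\beta xy+y^2$ with $\alpha>\beta^2$. On the $y$-axis $\dot V=-2\beta y^2$, and $V$ decreases on a part of that axis, so $\beta\ge0$. The minimum on our line is at $y=-\beta x$, where
$$
\dot V=2(\alpha-\beta^2)\,x\big(\beta x+g_0(x)\big).
$$
Hence $xg_0(x)\le0$, which is (12). $\square$

**Theorem 2.** Under Assumption 1, with all parameters other than $k_v$ and $v_{ref}$ fixed,
$$
\lim_{k_v\to0}\frac{k_vv_{cen}^\star}{\Delta}=1,\qquad\lim_{k_v\to0}\frac{k_vv_2^\star}{\Delta}=\frac23.
$$
The second limit is achieved by pairs of quadratic polynomials.

**Proof.** *Lower bounds.* Letting $v\to0^+$ in (12) gives $k_vv_{ref}\ge\Delta(1-\chi(v_{ref}/v_s))$. For $v_{ref}\ge v_s$ this first forces $v_{ref}\to\infty$, and then $k_vv_{ref}\ge(1-o(1))\Delta$. The lower bound for $v_2^\star$ is Theorem 1.

*Upper bounds.* Fix $q>0$ and suppose $v_{ref}\ge\Delta/(qk_v)$, that is, $a\le q\zeta$. Constants in this proof may depend on $q$. We have $\sigma\le C\zeta$ and $|g|\le C\zeta r$. For fixed $\alpha\ge0$ and $0<\beta<1$, let
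$$
W^{\alpha,\beta}=\frac\rho2+\zeta(\beta x-\alpha)y,\qquad R=(1-\beta)x^2+\beta y^2+\alpha x.
$$
Then
$$
\dot W^{\alpha,\beta}=-\zeta R+x\phi+\zeta\beta gy\le-\zeta R+x\phi+C\zeta^2\rho.\tag{13}
$$
Suppose $1-\beta+\alpha>q$. Then $R\ge q+c\rho$ on some strip $0<x_0\le x\le1$, where $x\phi\le q\zeta$. Off that strip, $x\phi\le C\zeta^3\rho$ by Lemma 1(a)–(b). So for small $\zeta$, we have $\dot W^{\alpha,\beta}\le-c\zeta\rho$ on any fixed set where $R/\rho$ has a positive lower bound.

If $q<1$, take $\alpha=0$ and $\beta<1-q$. Then $V_g=V_l=W^{0,\beta}$ is a centred certificate.

If $q<3/2$, take $\beta<1/6$ with $1+3\beta>q$, and $\alpha=4\beta$. Then
$$
R=(1-6\beta)x^2+\beta\big((1+2x)^2+\rho-1\big).
$$
This polynomial is positive for $\rho\ge1$, and its quadratic part is positive definite. Hence $R\ge c\rho$ on $\{\rho\ge\rho_1\}$ for some $\rho_1\in(0,1)$. Fix $\rho_1<\rho_2<\rho_3<1$ and set
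$$
V_g=\frac2{\rho_2}W^{4\beta,\beta},\qquad V_l=\frac2{\rho_3}W^{0,1/2}.
$$
As $\zeta\to0$, the ellipses $\mathcal A$ and $\mathcal D$ tend to the discs $\{\rho<\rho_2\}$ and $\{\rho\le\rho_3\}$. For small $\zeta$ we thus have $\{\rho\le\rho_1\}\subset\mathcal A\subset\mathcal D$, and $V_g$ decreases outside $\mathcal A$. The set $\mathcal D$ stays a fixed distance from the line $x=1$. Therefore (13) and Lemma 1(a) give $\dot V_l\le-c\zeta\rho$ on $\mathcal D$.

Letting $q$ tend to $1$ and to $3/2$ proves the two upper bounds. $\square$

### 4.2. Polynomials of higher degree

A global Lyapunov function must compensate for the static friction along the whole line $x=1$. We therefore need a kernel whose peak follows this line as the radius changes, and whose radial derivatives stay moderate.

**Lemma 5.** Let $n\in\{1,2,4,\dots\}$. There are functions $S(r)>0$ and $K(r,\theta)\ge0$, defined for $r>0$, such that $S$ and $SK$ are polynomials in $(x,y)$ of degree at most $8n-4$, and:

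(i) $\overline K=1$, $K\le3n$, and $S\ge1$ for $r\ge1$;

(ii) $|rS'|\le16n^2S$ and $\overline{|rK_r|}\le8n^2$;

(iii) $K\ge\dfrac{n}{1536\,(1+n^2(1-x))}$ on the strip $15/16\le x\le1$.

**Proof.** For an integer $\nu\ge1$, let $\xi(t)=(1,\sqrt2T_1(t),\dots,\sqrt2T_\nu(t))$. We claim that for $t>0$,
$$
\|\xi(t)\|^2\ge\nu/5,\qquad\|t\xi'(t)\|\le4\nu^2\|\xi(t)\|.\tag{14}
$$
If $t=\cosh u>1$, then $T_j(t)\ge1$ and $0\le tT_j'/T_j=j\tanh(ju)/\tanh u\le j^2$, which proves (14). If $t\le1$, the identity $T_{2j}=2T_j^2-1$ gives $T_j^2+T_{2j}^2\ge7/16$. Hence $\|\xi\|^2\ge1+\frac7{16}\lfloor\nu/2\rfloor\ge\nu/5$. Also $|T_j'|\le j^2$, so $\|\xi'\|^2\le2\nu^5\le10\nu^4\|\xi\|^2$. This proves the claim.

Define
$$
p_\nu=r^{2\nu}\langle\xi(1/r),\xi(\cos\theta)\rangle,\qquad S_\nu=r^{4\nu}\|\xi(1/r)\|^2,\qquad K_\nu=p_\nu^2/S_\nu.
$$
Each term of $p_\nu$ is a multiple of $\rho^{\nu-j}\cdot r^jT_j(1/r)\cdot\operatorname{Re}(x+iy)^j$, and $r^jT_j(1/r)$ is an even polynomial in $r$ of degree at most $j$. So $p_\nu$ is a polynomial of degree at most $2\nu$. By Parseval's identity $S_\nu=\overline{p_\nu^2}$. Thus $S_\nu$ is a polynomial of degree at most $4\nu$, and $\overline{K_\nu}=1$.

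Write $K_\nu=\langle\eta(r),\xi(\cos\theta)\rangle^2$, where $\eta=\xi(1/r)/\|\xi(1/r)\|$. By (14), $\|r\eta'\|\le4\nu^2$. Together with the Cauchy–Schwarz inequality and Parseval's identity, these bounds give
$$
K_\nu\le2\nu+1,\qquad\overline{|r\,\partial_rK_\nu|}\le8\nu^2,\qquad|rS_\nu'|\le(4\nu+8\nu^2)S_\nu\le12\nu^2S_\nu.\tag{15}
$$
Now let $0\le1-x\le1/(16\nu^2)$ and $t=1/r$, so that $\cos\theta=xt$. Bernoulli's inequality gives $x^{4\nu^2}\ge3/4$. By (14) and Grönwall's inequality,
$$
\|\xi(xt)-\xi(t)\|\le(x^{-4\nu^2}-1)\|\xi(t)\|\le\tfrac13\|\xi(t)\|.
$$
Hence, on this strip,
$$
K_\nu\ge\tfrac49\|\xi(t)\|^2\ge\nu/12.\tag{16}
$$

Finally, let $\nu$ run over $1,2,4,\dots,n$, and put
$$
S=\prod_\nu S_\nu,\qquad K=\sum_\nu\frac{\nu}{2n-1}K_\nu.
$$
Since $\sum\nu=2n-1$ and $\sum\nu^2\le4n^2/3$, the degree bound, (i) and (ii) follow from the definitions and (15). For (iii), take the largest of these $\nu$ with $16\nu^2(1-x)\le1$. Either $\nu=n$ or $64\nu^2(1-x)>1$. In both cases $\nu^2\ge n^2/(64(1+n^2(1-x)))$, while (16) gives $K\ge\nu^2/(24n)$. $\square$

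We now add a first-order corrector to a radial function, as in the method of averaging. The polynomial
$$
Q=S\Big(x^2-\frac\rho4(1+K)\Big)
$$
has degree at most $8n-2$ and zero mean on every circle about the origin. Its expansion in the monomials $(x+iy)^j(x-iy)^{j'}$ therefore has no term with $j=j'$. Dividing each coefficient by $i(j-j')$ gives a real polynomial $H$ with $H_\theta=Q$ and $\overline H=0$. Define
$$
W_n=\int_0^rtS(t)\,dt+\zeta H,\tag{17}
$$
which is a polynomial of degree at most $8n-2$.

**Theorem 3.** Under Assumption 1, there is a constant $\delta\in(0,1)$ with the following property. If $n\in\{1,2,4,\dots\}$ and
$$
n^3\zeta\le\delta,\qquad v_{ref}\ge\frac{v_s}{\delta n\zeta},\tag{18}
$$
then $W_n$ is positive definite and radially unbounded, and $\dot W_n\le-\zeta\rho S/8$ everywhere. Hence $V_g=V_l=W_n$ is a certificate of degree $8n-2$.

**Proof.** Conditions (18) give
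$$
\sigma\le\delta n\zeta,\qquad n^2\zeta\le\delta,\qquad n^2\sigma\le\delta,\qquad\sigma^3\le\delta\zeta.
$$
By Lemma 5(i), $|H_\theta|=|Q|\le Cn\rho S$ and $\overline{|Q|}\le\rho S$. Also $rQ_r=(2+rS'/S)Q-\rho S\,rK_r/4$. Since $H_r$ has zero mean, Lemma 5(ii) gives $|rH_r|\le\|rQ_r\|_1\le Cn^2\rho S$. Thus
$$
\|\nabla H\|\le Cn^2rS.\tag{19}
$$
For small $\delta$ it follows that $\partial_rW_n\ge rS/2$. As $W_n(0)=0$, the polynomial $W_n$ is positive definite and radially unbounded.

Along (2),
$$
\dot W_n=\zeta Q+gxS+\zeta gH_x=S\Big(x\phi-\frac{\zeta\rho}4(1+K)\Big)+\zeta gH_x.\tag{20}
$$
By (19) and Lemma 1(c), $|\zeta gH_x|\le Cn^2(\zeta+\sigma)\zeta\rho S\le\zeta\rho S/16$ for small $\delta$. It remains to bound $x\phi$.

- If $x\le15/16$, Lemma 1(a) gives $x\phi\le C\sigma^3\rho\le\zeta\rho/16$.
- If $15/16\le x\le1$, Lemma 1(b), the bound $1/\sigma\ge n^2$ and Lemma 5(iii) give
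$$
x\phi\le\frac{C\delta n\zeta}{1+n^2(1-x)}\le C\delta\zeta K\le\frac{\zeta\rho K}4.
$$
- If $x>1$, then $x\phi<0$.

In each case, (20) yields $\dot W_n\le-\zeta\rho S/8$. $\square$

**Remark 2.** In normalized coordinates, $W_n$ depends only on $n$ and $\zeta$. Its decrease holds during forward slip, sticking and backward slip.

## 5. Global Asymptotic Stability Analysis

The results of Sections 3 and 4 match, which solves Problem 3.

**Theorem 4.** Fix $m,k,v_s,F_C,\Delta$ and a profile $\chi$ satisfying Assumption 1. There are $c,C,\bar k_v>0$ such that, for all $0<k_v\le\bar k_v$ and all $d\ge2$,
$$
c\,k_v^{-2/3}\le v^\star\le C\,k_v^{-2/3},\tag{21}
$$
$$
c\Big(k_v^{-2/3}+\frac1{dk_v}\Big)\le v_d^\star\le C\Big(k_v^{-2/3}+\frac1{dk_v}\Big).\tag{22}
$$
The lower bounds hold speed by speed. For $v_{ref}\ge v_s$, the equilibrium is not GAS below the left side of (21), and no certificate of degree $d$ exists below the left side of (22).

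**Proof.** Recall that $\zeta$ is a fixed multiple of $k_v$.

*Lower bounds.* By Proposition 1, GAS implies $v_{ref}\ge c\zeta^{-2/3}$. The existence of a certificate implies the same bound. If the factor in parentheses in (9) is at least $1/2$, Theorem 1 also gives $v_{ref}\ge\Delta/((d+1)k_v)$. Otherwise $1/(d\zeta)\le C\zeta^{-2/3}$, and the first bound suffices.

*Upper bounds.* For $2\le d\le5$, use $v_d^\star\le v_2^\star$ and Theorem 2. For $d\ge6$ and $\zeta\le\delta$, let $n$ be the largest power of two with
$$
n\le\min\{(d+2)/8,\ (\delta/\zeta)^{1/3}\}.
$$
Theorem 3 gives
$$
v_d^\star\le\frac{v_s}{\delta n\zeta}\le C\Big(\frac1{d\zeta}+\zeta^{-2/3}\Big).
$$
Since $v^\star\le v_d^\star$ for every $d$, letting $d\to\infty$ gives the upper bound in (21). $\square$

**Corollary 1.** In the setting of Theorem 4, the ratio $v_d^\star/v^\star$ has order $1+k_v^{-1/3}/d$. For every fixed degree it tends to infinity as $k_v\to0$. It stays bounded if and only if $d$ grows at least as fast as a constant multiple of $k_v^{-1/3}$.

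**Proof.** Divide (22) by (21). $\square$

## 6. Numerical Example

The example of [1] has $m=1$, $k=2$, $k_v=1$, $v_s=0.8$, $F_C=\Delta\approx2.94$ in SI units, and $\chi(s)=e^{-s^2}$. Here $\zeta\approx0.71$, so we do not claim that the small-damping theorems apply. Proposition 2 does apply, and direct evaluation gives the following values.

| $v$ | $0^+$ | $0.11$ | $0.8$ | $1.25$ | $2.99$ |
|---|---|---|---|---|---|
| $F(v)-F_C$ | $2.940$ | $2.995$ | $1.882$ | $1.506$ | $2.990$ |

On $(0,0.8]$ the function $F$ first increases and then decreases, so it exceeds $F(1.25)$ there. On $[0.8,2.99]$ it is convex, so it stays below $F(0.11)$. Condition (12) therefore fails for every $v_{ref}\le2.99\ \mathrm{m\,s^{-1}}$.

Consequently, as long as both functions remain centred quadratic forms, no finer bound on the friction law can lower the value $9.59\ \mathrm{m\,s^{-1}}$ below $2.99\ \mathrm{m\,s^{-1}}$. This is about twice the simulated threshold. It also explains why the test of [1] cannot confirm the global stability that its simulations suggest at $0.07\ \mathrm{m\,s^{-1}}$.

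## 7. Conclusion

For weak viscous damping and speeds above the Stribeck velocity, we have determined how far the attractor-in-basin method can be improved within the classes $\mathcal V_d$. Moving the attractor off centre gains asymptotically a factor $3/2$ over the best centred quadratic forms. Degree $d$ gains a factor of order $d$, until the order of the true threshold is reached at a degree of order $k_v^{-1/3}$. Additional terms depending only on the velocity do not change these conclusions.

The constants in Theorem 4 are not optimized, and they depend on the fixed parameters. The coefficient $2/(d+1)$ in Theorem 1 is sharp for $d=2$, and we do not know the sharp coefficient for larger $d$. The lower bound does not cover rational functions, functions with several polynomial pieces inside the half-plane $v>0$, or functionals of the past trajectory. It is open whether one of these classes reaches the order $k_v^{-2/3}$ with bounded complexity.
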